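# A square-root law for finding influential voters by delayed multi-information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toupance, Lefèvre and Chopard proposed to locate the most influential agent of a noisy voter model from its time-delayed multi-information. We determine the worst-case performance of this approach for their linear model on arbitrary graphs. The noise is fixed, the number $n$ of agents is large, and all bounds are up to powers of $\log n$. Let $F$ be the largest influence. Maximizing the steady-state multi-information over agents and delays always gives an agent of influence at least $\sqrt F$, and a nearly optimal agent when $F$ is below $\sqrt n$. Above $\sqrt n$, the square root cannot be improved by any deterministic rule that sees only the multi-informations, at all times and delays, to a fixed relative precision. If $L$ forcing experiments are also allowed, with $L$ at least polylogarithmic, the best guarantee for randomized rules is $\min\{F,\sqrt n+LF^2/n\}$. About $\sqrt n$ experiments are therefore necessary and sufficient to find a nearly optimal agent.

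**Keywords:** voter model, multi-information, influential agents, lower bounds

## 1. Introduction

To control a large system through one of its components, one must first choose the component. Forcing each candidate in turn settles the question, but it is expensive and disturbs the system. One would rather make the choice by watching the free dynamics.

Toupance, Lefèvre and Chopard [1] proposed a statistic for this purpose. Their *delayed multi-information* is the mutual information between the vote of an agent and the later total vote of the others. They argue, from simulations on a scale-free graph and a study of the directed line, that it ranks agents as forcing does. They later used it to choose the seeds of communities [2]. Related scores have been studied for Ising dynamics [3, 4].

Statistical dependence and response to intervention are known to differ in general [5, 6], and [1] already notes that a weak agent can inherit the score of a strong neighbor. These observations do not say how much influence is lost. We know of no earlier guarantee for the multi-information on general graphs, and of no lower bound for rules built on it.

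We give matching bounds of both kinds. The worst case comes from a different effect than inheritance. When the strong agents lead groups of equal size, their contribution to the total vote lies on a lattice. They mask each other, while a much weaker agent stays visible between the lattice points. The same effect is used on purpose in lattice interference alignment [7]. Most of our work goes into proving that no graph behaves worse than this example, up to logarithms.

Section 2 recalls the model, and Section 3 defines influence and states the results. Section 4 solves a model made of stars and derives the lower bounds. Section 5 compares information with influence on an arbitrary graph, and Section 6 turns the comparison into control strategies. Technical estimates are proved in the appendices.

## 2. Voter model

Each agent $j\in\{1,\dots,n\}$ has a vote $s_j(t)\in\{0,1\}$, a spin $\sigma_j=2s_j-1$, and a nonempty neighborhood $N_j$. The graph may be directed and may have loops. Fix a noise $0<\epsilon<1/2$ and put $\theta=1-2\epsilon$. Let $W_{jk}=\theta/|N_j|$ for $k\in N_j$, and $W_{jk}=0$ otherwise. Given the past, the next votes are independent, with

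$$\mathbb P\big(s_j(t+1)=1\mid s(t)\big)=\epsilon+\sum_kW_{jk}s_k(t).$$

The initial votes are independent and fair. We write $t=\infty$ for the steady state.

We use the standard genealogical representation of the noisy voter model (see [8]). Fix a final time $1\le T\le\infty$. The *site* $(j,r)$ is agent $j$, taken $r$ steps before the final time, and $r$ is its *depth*. Independently, each site $(j,r)$ with $r<T$ chooses the parent $(k,r+1)$ with probability $W_{jk}$. With the remaining probability $2\epsilon$ it is a *root*. All sites of depth $T$ are roots. Roots receive independent fair votes, and every other site copies its parent.

For $v=(i,r)$, let $z_v$ be the number of descendants of $v$ at depth $0$, where a site counts as its own descendant. Its mean is

$$c_v=c_i(r)=\sum_j(W^r)_{ji},\qquad\text{and}\qquad\sum_ic_i(r)=\theta^rn. \tag{2.1}$$

Throughout, $n$ is sufficiently large and $\ell=\ln n$. Constants may depend on $\epsilon$ and on the precision $\eta$ defined below, but never on the graph or on $T$. We write $X\preceq Y$ if $X\le\ell^CY$ for a constant $C$, and $X\asymp Y$ for equality up to constant factors. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(\ell^2)}$.

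## 3. Characterisation of influential agents

### 3.1 Influence and delayed multi-information

Force agent $i$ to vote $1$ at all times, and let $\langle\rho\rangle_i$ be the resulting steady-state mean density of votes $1$. The *influence* of $i$ and the largest influence are

$$F_i=n\,(2\langle\rho\rangle_i-1),\qquad F=\max_iF_i .$$

As usual for voter models [9], $F_i$ is the expected number of depth-$0$ sites whose ancestral line visits agent $i$. Hence

$$1\le\max_rc_i(r)\le F_i\le\sum_rc_i(r). \tag{3.1}$$

Put $R=\lceil2\ell/\ln(1/\theta)\rceil$ and $c_*=\max_{i,r}c_i(r)$. By (2.1), depths beyond $R$ contribute less than $1$ to the sum in (3.1). So $c_*$ is attained at a depth at most $R$, and

$$c_*\le F\le(R+2)c_*. \tag{3.2}$$

The delayed multi-information of [1], in nats, is

$$w_i(t,\tau)=I\Big(s_i(t);\ \sum_{j\ne i}s_j(t+\tau)\Big),\qquad0\le t\le\infty,\quad\tau\ge1 .$$

Every spin is a fair sign. For a fair sign $\sigma$,

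$$I(\sigma;Y)=\mathbb E\,\phi\big(\mathbb E[\sigma\mid Y]\big),\qquad\phi(x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}. \tag{3.3}$$

On $[-1,1]$ the function $\phi$ is convex, lies between $x^2/2$ and $x^2$, and equals $x^2/2+O(x^4)$.

Fix a precision $0<\eta\le\epsilon/2$, as small as desired. A *table* is any family of numbers $\hat w_i(t,\tau)$ with $e^{-\eta}w_i(t,\tau)\le\hat w_i(t,\tau)\le e^\eta w_i(t,\tau)$ for all $i,t,\tau$. A *rule* knows $n$, $\epsilon$ and a table, but not the graph, and returns an agent.

### 3.2 Non-intrusive selection

**Theorem 1.**

(a) *On any graph and for any table, let $(i,\tau)$ maximize $\hat w_i(\infty,\tau)$ over all agents and $1\le\tau\le R$. Then $F_i\succeq\sqrt F$. If $F<\sqrt n/\ell^5$, then $F_i\succeq F$.*

(b) *Let $A$ be an integer with $\ell\sqrt n\le A\le n/\ell^7$. There is a graph with $F\asymp A$ in which one agent, of influence $O(\sqrt A)$, has the strictly largest $w_i(t,\tau)$ for every $t$ and every $\tau\ge1$.*

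(c) *For the same $A$ and every deterministic rule, there are a graph with $F\asymp A$ and a table on which the rule returns an agent of influence $O(\sqrt A)$.*

### 3.3 Selection with forcing experiments

An *experiment* forces one agent $i$ and reveals $F_i$. Rules may now be randomized and may choose their experiments adaptively. Put

$$\Psi=\min\Big\{F,\ \sqrt n+\frac{LF^2}{n}\Big\}.$$

**Theorem 2.**

(a) *There is a constant $C$ such that, for $L\ge\ell^C$, some rule with at most $L$ experiments returns an agent with $F_i\succeq\Psi$ with probability at least $1-1/n$, on every graph and table.*

(b) *For all integers $L\ge1$ and $1\le\Phi\le n$, and every rule with at most $L$ experiments, there are a graph with $F\asymp\Phi$ and a table on which the returned agent has $F_i\preceq\Psi$ with probability at least $1/2$.*

For $F=n^\alpha$, the best influence that can be guaranteed thus has the following exponent.

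| | $0<\alpha<\frac12$ | $\frac12<\alpha\le\frac34$ | $\frac34\le\alpha<1$ |
|---|---|---|---|
| deterministic, no experiment | $\alpha$ | $\alpha/2$ | $\alpha/2$ |
| randomized, $\ell^C$ experiments | $\alpha$ | $1/2$ | $2\alpha-1$ |

Up to logarithms, the optimal worst-case ratio $F/F_i$ is $\sqrt n$ for deterministic rules without experiments. With $L\ge\ell^C$ experiments it is $\max\{1,n^{1/4}/\sqrt L\}$, since $F/(\sqrt n+LF^2/n)$ peaks at $F=n^{3/4}/\sqrt L$.

## 4. The voter model on stars

### 4.1 Presentation

A *star* is a group of agents with a *leader* $h$, in which every member, including $h$, has neighborhood $\{h\}$. A leader with $g$ followers has influence $1+\theta g$. A follower has influence $1$.

Take positive integers $a,A,k,f$ with

$$A\ge\ell\sqrt n,\qquad a^2A+kf^2=O(n/\ell^7). \tag{4.1}$$

Our graph is the disjoint union of:

- one star of $aA$ agents, whose leader is the *chief*;
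- $k$ stars of $f+1$ agents, whose leaders are the *decoys*;
- as many *ordinary* stars of $A$ agents as fit, namely $m=(1-o(1))n/A$;
- fewer than $A$ stars of one agent.

**Proposition 3.** *Let $\gamma_h=a\sqrt{A/n}$ for the chief and $\gamma_h=\theta f/\sqrt{(1-\theta^2)n}$ for a decoy. For these agents, uniformly in $t$ and $\tau\ge1$,*

$$w_h(t,\tau)=\big(\tfrac12+o(1)\big)\,\theta^{2\tau-2}\gamma_h^2 .$$

### 4.2 Computation of the multi-information

We use the following local estimate, proved in Appendix A.

**Lemma 4.** *Let $Z$ be a sum of independent Bernoulli variables with parameters in $(0,1)$, with mass function $p$ and variance $\beta^2$. Let $1\le b\le\beta/\ell^3$. For integers $y,j$ with $|y-\mathbb EZ|\le2\beta\ell$ and $0\le j\le b$,*

$$\frac{p(y-j)}{p(y)}=1+\frac{j(y-\mathbb EZ)}{\beta^2}+O\Big(\frac{b}{\beta\ell}\Big). \tag{4.2}$$

*Let $\sigma$ be a fair sign and $X\in\{0,\dots,b\}$, with $(\sigma,X)$ independent of $Z$. Put $x_\pm=\mathbb E[X\mid\sigma=\pm1]$. Then w.o.p.*

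$$\mathbb E[\sigma\mid X+Z]=\frac{(x_+-x_-)(Z-\mathbb EZ)}{2\beta^2}+O\Big(\frac b{\beta\ell}\Big). \tag{4.3}$$

*Proof of Proposition 3.* Put $\sigma=\sigma_h(0)$, $Y=\sum_{j\neq h}s_j(1)$ and $G=\mathbb E[\sigma\mid Y]$. The leaders are independent stationary two-state chains with one-step correlation $\theta$. All votes at a given step depend on the past only through the leaders at the preceding step. Therefore

$$w_h(t,\tau)=\mathbb E\,\phi(\theta^{\tau-1}G). \tag{4.4}$$

It suffices to show that $\mathbb EG^2=(1+o(1))\gamma_h^2$ and $\mathbb EG^4=o(\gamma_h^2)$.

*Reading the lattice.* Let $Z_0$ count the ordinary leaders voting $1$ at time $0$. Let $K$ be $Z_0$ plus $a$ times the chief's vote. Let $D$ be the total size of the decoy and one-agent stars whose leader votes $1$. Given the leaders, the total vote at time $1$ has mean $\epsilon n+\theta(AK+D)$.

By Hoeffding's inequality and (4.1), w.o.p. the total vote is within $\theta A/4$ of this mean, and $|D-\mathbb ED|\le\sqrt n/\ell^2$. Thus $K$ is w.o.p. the integer nearest to

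$$\frac{Y-\epsilon n-\theta\,\mathbb ED}{\theta A}.$$

*The chief.* Let $G'=\mathbb E[\sigma\mid K,D,Y]$. Given $K,D,\sigma$, the variable $Y$ is a sum of $n-1$ independent Bernoulli variables. Of these, $AK+D-s_h(0)$ have parameter $1-\epsilon$ and the others have parameter $\epsilon$.

At fixed $K,D$, changing $\sigma$ changes one parameter. By (4.2) with $b=1$, the likelihood ratio is w.o.p. $1+O(\ell/\sqrt n)$. Also $D$ is independent of $(\sigma,K)$, and $\ell/\sqrt n=o(\gamma_h)$. Applying (4.3) to $K$, with $b=a$ and $\beta^2=m/4$, we get w.o.p.

$$G'=\mathbb E[\sigma\mid K]+o(\gamma_h)=\frac{2a(Z_0-m/2)}m+o(\gamma_h).$$

*A decoy.* Let $G'$ be the conditional mean of $\sigma$ given $Y$ and all other leaders at time $0$. Write $Y=X+Z$, where $X$ is the total vote of the followers of $h$. Given the other leaders, $Z$ has a mean $\bar Z$ and variance $\beta^2=(1-\theta^2)(n-f-1)/4$. By (4.3) with $b=f$, w.o.p.

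$$G'=\frac{\theta f(Z-\bar Z)}{2\beta^2}+o(\gamma_h),\qquad Z-\bar Z=Y-\epsilon n-\theta(AK+\mathbb ED)+o(\sqrt n).$$

*Conclusion.* The exceptional events are negligible, because $\gamma_h=\Omega(n^{-1/2})$ and all terms are polynomially bounded. In both cases $\|G'\|_2=(1+o(1))\gamma_h$, and w.o.p. $|G'|=O(\ell\gamma_h)=o(1)$.

Since $K$ can be read from $Y$, the variable $G'$ is within $o(\gamma_h)$ in $L^2$ of a function of $Y$. As $G=\mathbb E[G'\mid Y]$ is the closest such function, $\|G-G'\|_2=o(\gamma_h)$. Finally, Jensen's inequality gives $\mathbb EG^4\le\mathbb EG'^4=o(\gamma_h^2)$. ∎

### 4.3 Limits of selection

Put $f_0=\lceil a\sqrt{(1-\theta^2)A}/\theta\rceil$. When $f=f_0$, the value $\theta^{2\tau-2}a^2A/(2n)$ is a valid table entry for the chief and for every decoy.

*Proof of Theorem 1(b,c).* Take $a=k=1$. By symmetry, the ordinary leaders have the same multi-information as the chief.

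For (b), take $f=2f_0$. The decoy has influence $O(\sqrt A)$, and its multi-information is $4+o(1)$ times that of the chief. One-agent stars have multi-information zero. A follower has multi-information zero at $t=0$. For $t\ge1$ its multi-information is $\mathbb E\phi(\theta^{\tau+1}G)$, with the $G$ of its leader, which is less than (4.4). So the decoy always ranks first.

For (c), take $f=f_0$. Give the common entry above to the chief, the ordinary leaders and the decoy, and give exact entries to all other agents. If the rule returns the leader of a star of size $A$, exchange the label of that leader with the label of the decoy. The same table is valid for the relabelled graph, where the rule now returns the decoy. Every other possible answer already has influence $O(\sqrt A)$. ∎

*Proof of Theorem 2(b).* Let $A=\lceil\ell^7(\sqrt n+L\Phi^2/n)\rceil$. If $A>\Phi$, use one star of $\Phi$ agents and $n-\Phi$ one-agent stars. Then $F\preceq\Psi$, and there is nothing to prove.

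Otherwise take $a=\lfloor\Phi/A\rfloor$, $k=2L+1$ and $f=f_0$. Since $a^2A\le n/(L\ell^7)$, condition (4.1) holds. The chief has influence $F\asymp\Phi$. Every other agent has influence at most $A\preceq\Psi$.

Give the common entry to the chief and the decoys, give exact entries to the rest, and permute the labels of these $2L+2$ candidates uniformly. The table does not depend on the permutation.

Fix the randomness of the rule, and run it with every candidate answering as a decoy. It names at most $L+1$ labels, counting its output. With probability at least $1/2$ the chief has none of these labels. The true run is then identical and misses the chief. Averaging gives one labelling on which the rule fails with probability at least $1/2$. ∎

## 5. The voter model on an arbitrary graph

Fix a final time $T$. Let $M$ be the total vote at depth $0$, and let $\mu$ be its law. Put $V_T=\sum_vc_v^2$, summed over all sites of depth at most $T$. By (2.1),

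$$n\le V_T\le c_*n/(2\epsilon). \tag{5.1}$$

### 5.1 Probability distribution of the total vote

Write $\Delta p(y)=p(y)-p(y-1)$. Condition on the forest of parent choices and on the spins of at most three sites, and let $p$ be the resulting law of $M$. Let $\kappa\le4$ be the largest value of $\|\Delta^2p\|_1$ over these sites and spin values. It is a function of the forest.

Call $S\in[1,n^2]$ *admissible* if $\mathbb P(\kappa>1/S)\le n^{-6}$. Informally, $M$ is then smooth on the scale $\sqrt S$. Call a site *heavy* if $c_v\ge H:=\sqrt n/\ell^5$.

**Lemma 5.** *Some $S\succeq n$ is admissible. If $\sum_{v\text{ heavy}}c_v^2\le V_T/\ell^8$, then some $S\succeq V_T$ is admissible.*

This is proved in Appendix B, along with the inequality

$$\mathbb E\,z_uz_{u'}\le c_uc_{u'}\quad\text{for distinct sites of equal depth.} \tag{5.2}$$

For the rest of this section, $S$ is admissible.

Let $\omega\in[0,1]$ be a function of at most two spins, and put $q(y)=\mathbb E[\omega\,\mathbf 1\{M-s_{(j,0)}=y\}]$. Then, with $0/0=0$,

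$$\sum_y\frac{(\Delta q(y))^2}{q(y)+q(y-1)}\preceq\frac1S. \tag{5.3}$$

Indeed, $\|\Delta^2q\|_1\le\mathbb E\kappa\le2/S$. The terms with denominator at most $2n^{-3}$ contribute $O(n^{-2})$. Every other term is at most $\Delta q\,\Delta\ln(1+n^3q)$, by the inequality $2(x-x')^2/(x+x')\le(x-x')\ln(x/x')$ applied to $q+n^{-3}$. These products are nonnegative for all $y$, and summation by parts bounds their sum by $\ln(1+n^3)\|\Delta^2q\|_1$.

### 5.2 Effect of one innovation

For $v=(i,r)$, define the innovation

$$\xi_v=\sigma_v-\sum_kW_{ik}\sigma_{(k,r+1)},$$

where the sum is omitted if $r=T$. Put $g_v(y)=\mathbb E[\xi_v\mathbf 1\{M=y\}]$, and use the norm $\|g\|^2=\sum_yg(y)^2/\mu(y)$ on the support of $\mu$.

**Lemma 6.** *For every site, $\|g_v\|\preceq(c_v+1)/\sqrt S$.*

The relevant depths are of order $\ell$, so the proof must not lose a constant factor at each time step. It uses a recursion whose errors are additive.

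*Proof.* Let $M^{u\pm}$ be the value of $M$ when $u$ is made a root with spin $\pm1$. Given the deeper spins, $\sigma_v$ has mean $x=\sigma_v-\xi_v$ and is independent of $M^{v\pm}$. So

$$g_v(y)=\mathbb E\Big[\frac{1-x^2}2\big(\mathbf 1\{M^{v+}=y\}-\mathbf 1\{M^{v-}=y\}\big)\Big].$$

The weight $(1-x^2)/2$ is the average over $k,k'\in N_i$ of $\omega=(1-\theta^2\sigma_{(k,r+1)}\sigma_{(k',r+1)})/2$. If $r=T$, it is $\omega=1/2$. Fix one such $\omega$. For sites $u$ of depth at most $r$, set

$$\nu_u(y)=\mathbb E\big[\omega\big(\mathbf 1\{M^{u+}=y\}-\mathbf 1\{M^{u-}=y\}\big)\big].$$

It suffices to bound $\|\nu_v\|$.

The event that $u$ is a root with spin $\pm1$ has probability at least $\epsilon$ and is independent of $M^{u\pm}$. Hence

$$\mathbb P(M^{u\pm}=y)\le\mu(y)/\epsilon,\qquad|\nu_u|\le\mu/\epsilon. \tag{5.4}$$

At depth $0$ we have $\nu_u=-\Delta q$ for a function $q$ as in (5.3), and $q(y)+q(y-1)\le2\mu(y)/\epsilon$. Thus $\|\nu_u\|^2\le\ell^C/S$ at depth $0$.

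Now let $u=(j,r')$ with $r'\ge1$. For $u'=(k,r'-1)$ write $W_{u'u}=W_{kj}$, and define

$$\zeta_u=\nu_u-\sum_{u'}W_{u'u}\nu_{u'} .$$

The parent choice of $u'$ is independent of $(\omega,M^{u'+},M^{u'-})$. We may therefore replace $W_{u'u}$ by the indicator that $u'$ is a child of $u$, inside the expectation.

Condition on the forest, on $\sigma_u$, and on the spins in $\omega$. Let $p$ be the conditional law of $M$, let $z_1,\dots,z_d$ be the descendant counts of the children of $u$, and let $U$ be the unit right shift. If $\sigma_u=-1$, the conditional contribution to $\zeta_u$ is $\omega$ times

$$\Big[U^{z_1+\dots+z_d}-1-\sum_l(U^{z_l}-1)\Big]p=\sum_l(U^{z_1+\dots+z_{l-1}}-1)(U^{z_l}-1)\,p .$$

Its $1$-norm is at most $\kappa\sum_{l<l'}z_lz_{l'}$. The case $\sigma_u=1$ is the same up to sign, with $U^{-1}$ in place of $U$.

The parent choices at depth $r'-1$ are independent of the descendant counts at that depth, and $\sum_{u'}W_{u'u}c_{u'}=c_u$. So (5.2) gives $\mathbb E\sum_{l<l'}z_lz_{l'}\le c_u^2/2$. This sum never exceeds $n^2/2$, and therefore

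$$\|\zeta_u\|_1\le\frac{c_u^2}{2S}+\frac2{n^4}.$$

Take the inner product of $\nu_u=\sum_{u'}W_{u'u}\nu_{u'}+\zeta_u$ with $\nu_u$. By (5.4),

$$\|\nu_u\|^2\le\|\nu_u\|\sum_{u'}W_{u'u}\|\nu_{u'}\|+\frac{\|\zeta_u\|_1}{\epsilon}.$$

Using $2xy\le x^2+y^2$, we obtain

$$\|\nu_u\|^2\le\Big(\sum_{u'}W_{u'u}\|\nu_{u'}\|\Big)^2+\frac{c_u^2}{\epsilon S}+\frac4{\epsilon n^4}.$$

Induction on the depth now gives

$$\|\nu_v\|\le c_v\sqrt{\frac{\ell^C+r/\epsilon}S}+\frac2{\sqrt\epsilon\,n^2}\sum_{r'<r}c_i(r').$$

The last term is $O(1/n)=O(S^{-1/2})$. If $r\le R$, then $r\preceq1$. If $r>R$, then $c_v\sqrt r\le n\theta^r\sqrt r=O(1)$. The lemma follows in both cases. ∎

### 5.3 Delayed multi-information

For $v=(i,r)$ with $r\ge1$, put $I_v=I(\sigma_v;M)$ and $w_v=w_i(T-r,r)$.

**Proposition 7.** *There is $\delta\preceq S^{-1/2}$ such that, for all these sites,*

$$|\sqrt{w_v}-\sqrt{I_v}|\le\delta, \tag{5.5}$$

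$$\sqrt{I_v}\le\Big(\sum_kW_{ik}I_{(k,r+1)}\Big)^{1/2}+\delta F_i, \tag{5.6}$$

*where the sum is omitted if $r=T$. Moreover,*

$$w_v\ge\frac{c_v^2}{8V_T}\qquad\text{if }c_v\ge2. \tag{5.7}$$

*Proof.* For probability laws $p,p'$, let $d(p,p')^2$ be the mutual information between a fair sign and an observation drawn from $p$ or $p'$ according to that sign. This is the Jensen–Shannon divergence, and $d$ is a metric [10]. By (3.3),

$$d(p,p')^2\le\frac12\sum_y\frac{(p(y)-p'(y))^2}{p(y)+p'(y)}.$$

Apply (5.3) with $j=i$ and $\omega=\mathbf 1\{\sigma_v=\pm1,\ s_{(i,0)}=1\}$. Given $\sigma_v=\pm1$, the laws of $M-s_{(i,0)}$ and $M$ differ by $2\Delta q$, and their sum at $y$ is at least $2q(y)+2q(y-1)$. Their distance is therefore $\preceq S^{-1/2}$. The triangle inequality gives (5.5).

The laws of $M$ given $\sigma_v=\pm1$ are $\mu\pm(g+g_v)$, where

$$g(y)=\sum_kW_{ik}\,\mathbb E[\sigma_{(k,r+1)}\mathbf 1\{M=y\}].$$

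Since $|g|\le\theta\mu$ and $g$ sums to zero, $\mu\pm g$ are probability laws bounded below by $2\epsilon\mu$. Their distances to $\mu\pm(g+g_v)$ are thus $O(\|g_v\|)$. Convexity of $\phi$ and $\phi(0)=0$ give

$$d(\mu+g,\mu-g)^2=\sum_y\mu(y)\,\phi\big(g(y)/\mu(y)\big)\le\sum_kW_{ik}I_{(k,r+1)} .$$

The triangle inequality, Lemma 6 and $c_v+1\le2F_i$ give (5.6).

Finally, $\sum_j\sigma_{(j,0)}=\sum_uc_u\xi_u$. The innovations are orthogonal and have variance at most $1$, so this sum has variance at most $V_T$. The covariance of two spins is the probability that they share a root, which is nonnegative. Hence $Y=\sum_{j\ne i}\sigma_{(j,0)}$ has variance at most $V_T$, and $\mathbb E\sigma_vY\ge c_v-1\ge c_v/2$. By (3.3) and Cauchy–Schwarz, $w_v\ge(\mathbb E\sigma_vY)^2/(2\,\mathbb EY^2)$. This gives (5.7). ∎

## 6. Choice of the controlled agent

We may assume $c_*\ge2$. Otherwise $F\preceq1$ by (3.2), and any agent meets the guarantees.

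### 6.1 Without forcing

The first term of (5.6) is the information that an agent inherits from its neighbors. It is damped by the noise, so it cannot account for the maximum over agents and delays.

*Proof of Theorem 1(a).* Take $T=\infty$, and let $J$ be the supremum of $\sqrt{I_u}$ over sites of positive depth.

At depths beyond $R$ we have $c_u\le1$, so Lemma 6 gives (5.6) with an error $\preceq S^{-1/2}$ in place of $\delta F_i$. The supremum $J'$ over those depths therefore satisfies $(1-\sqrt\theta)J'\preceq S^{-1/2}$. Enlarging $\delta$, we may assume $J'\le\delta$.

For the selected site $v=(i,\tau)$, maximality in the table, (5.5) and (5.6) give

$$e^{-\eta}J-O(\delta)\le\sqrt{I_v}\le\sqrt\theta\,J+\delta F_i .$$

Since $e^{-\eta}-\sqrt\theta\ge\epsilon/2$ and $F_i\ge1$, we get $J=O(\delta F_i)$. On the other hand, (5.5) and (5.7) give $c_*/\sqrt{8V_\infty}\le J+\delta$. Therefore

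$$F_i\succeq c_*\sqrt{S/V_\infty}.$$

With $S\succeq n$, (5.1) and (3.2) yield $F_i\succeq\sqrt F$. If $F<H$, no site is heavy. Lemma 5 then allows $S\succeq V_\infty$, which yields $F_i\succeq F$. ∎

### 6.2 With forcing

Put $L'=\lfloor L/(2R)\rfloor$. For each delay $1\le r\le R$, force:

- the $\min\{L',n\}$ agents with the largest $\hat w_i(0,r)$;
- $L'$ agents drawn independently with probabilities proportional to $\hat w_i(0,r)$, unless all these values vanish.

Return the most influential agent tested.

*Proof of Theorem 2(a).* The initial spins are independent, so their mutual informations with the total vote at time $r$ sum to at most $\ln(n+1)$. By (5.5) with $S\succeq n$,

$$\sum_iw_i(0,r)\preceq1. \tag{6.1}$$

Choose $i_*$ and $1\le T\le R$ with $c_{i_*}(T)=c_*$, and write $V=V_T$.

*Sampling.* Suppose that $x\ge2$ and that the sites with $c_v\ge x$ contribute at least $V/\ell^8$ to $V$. Those of some depth $1\le r\le T$ then contribute at least $V/(R\ell^8)$. Apply (5.7) with final time $r$, and use $V_r\le V$. The values $w_i(0,r)$ of the corresponding agents sum to at least $1/(8R\ell^8)$.

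By (6.1), each draw at delay $r$ hits one of these agents with probability $\succeq1$. If $C$ is large enough, an agent with $F_i\ge x$ is tested with probability at least $1-n^{-2}$. We use this fact at most twice.

*The term $\sqrt n$.* If heavy sites contribute more than $V/\ell^8$, sampling finds an agent of influence at least $H\succeq\sqrt n$. Otherwise some $S\succeq V$ is admissible. For the agent $i$ ranked first at delay $T$, Proposition 7 then gives

$$\frac{c_*}{\sqrt{8V}}\le e^\eta\sqrt{w_i(0,T)}\preceq\frac{F_i}{\sqrt V}.$$

In both cases, some tested agent has $F_i\succeq\min\{F,\sqrt n\}$.

*The term $LF^2/n$.* If $i_*$ is among the first $L'$ agents at delay $T$, it is tested, and $F_{i_*}\succeq F$. Otherwise (6.1) gives $w_{i_*}(0,T)\preceq1/L$, so $V\succeq LF^2$ by (5.7).

Put $x=\epsilon V/n$. By (2.1), sites with $c_v<x$ contribute at most $xn/(2\epsilon)=V/2$ to $V$. If $x\ge2$, sampling finds an agent of influence at least $x$. If $x<2$, every agent has influence at least $x/2$. So some tested agent has $F_i\succeq\min\{F,LF^2/n\}$.

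The larger of the two minima is at least $\Psi/2$. ∎

## 7. Conclusions

Up to logarithms, the proposal of [1] finds a most influential agent on every graph with $F$ below $\sqrt n$, provided that the steady-state score is also maximized over the delay. Above that threshold it guarantees only $\sqrt F$, and no deterministic processing of the table does better. Recovering a nearly optimal agent on every graph takes about $\sqrt n$ experiments.

The loss is due to the choice of statistic. From the initial state, the covariance of $\sigma_i(0)$ with $\sum_j\sigma_j(r)$ equals $c_i(r)$, an instance of the linear response identity discussed in [6]. By (3.2), maximizing this covariance loses only a factor $O(\log n)$ and needs no forcing.

Our results are asymptotic at fixed noise, and we have not optimized the logarithms. They do not contradict the simulations of [1], which use small graphs and very weak noise. The lower bounds for general rules assume finite relative precision, whereas Theorem 1(b) concerns exact values. We do not treat noise that vanishes with $n$, or nonlinear update rules.

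## Appendix A. Local estimate for Bernoulli sums

We prove Lemma 4. A sum of independent Bernoulli variables has a log-concave law, and each of its modes is within $1$ of its mean [11]. We combine this with exponential tilting, as in [12].

Let $|y-\mathbb EZ|\le3\beta\ell$. Both $y-1$ and $y$ lie in the support, because $\mathbb EZ$ is at least $\beta^2$ from either end of it. Put $\lambda=\ln(p(y-1)/p(y))$. The law proportional to $p(z)e^{\lambda z}$ is again that of a Bernoulli sum. It gives equal mass to $y-1$ and $y$, so both are modes.

With $\Lambda(x)=\ln\mathbb Ee^{xZ}$, it follows that $\Lambda'(\lambda)=y+O(1)$. Since $|\Lambda'''|\le\Lambda''$, we have $e^{-|x|}\le\Lambda''(x)/\beta^2\le e^{|x|}$. Integrating from $0$ to $\lambda$ gives first $\lambda=O(\ell/\beta)$, and then

$$\lambda=\frac{y-\mathbb EZ}{\beta^2}+O\Big(\frac{\ell^2}{\beta^2}\Big).$$

Sum over $j$ consecutive values of $y$ and exponentiate. The error is $O(b^2\ell^2/\beta^2)=O(b/(\beta\ell))$, which proves (4.2).

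Averaging (4.2) over $X$ gives

$$\mathbb P(X+Z=y\mid\sigma=\pm1)=p(y)\Big(1+\frac{x_\pm(y-\mathbb EZ)}{\beta^2}+O\Big(\frac b{\beta\ell}\Big)\Big).$$

By Bernstein's inequality, $|Z-\mathbb EZ|\le\beta\ell$ w.o.p. Bayes' formula now gives (4.3), since replacing $X+Z$ by $Z$ in the main term costs $O(b^2/\beta^2)$. ∎

## Appendix B. Smoothness of the total vote

### B.1 Negative dependence

Reimer's inequality [13] states the following. On a finite product probability space, the probability that two events are forced by the values of disjoint sets of coordinates is at most the product of their probabilities. For earlier uses of correlation inequalities with coalescing walks, see [14].

Fix a deterministic set of blocked sites. Let $\tilde z_v$ count the depth-$0$ descendants of $v$ whose path to $v$, endpoints included, avoids that set. We claim that, for distinct sites of equal depth and nonnegative functions $h_v$ that are all nondecreasing or all nonincreasing,

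$$\mathbb E\prod_vh_v(\tilde z_v)\le\prod_v\mathbb E\,h_v(\tilde z_v). \tag{B.1}$$

Take two disjoint groups of these sites, and an increasing event in the counts of each group. When such an event occurs, it is forced by the parent choices of the strict descendants of its group. The two groups have disjoint sets of descendants. By Reimer's inequality, the events have nonpositive covariance.

Integrating over level sets extends this to two increasing functions, and a change of signs extends it to two decreasing functions. Induction gives (B.1). With no blocked sites, it gives (5.2).

### B.2 A Fourier bound

Put $B=\sqrt n/\ell^2$ and

$$Q=\sum_{v\text{ root}}z_v^2\,\mathbf 1\{z_v\le B\}.$$

W.o.p. at least $\epsilon n$ sites of depth $0$ are roots. We show that on this event

$$\kappa=O(\ell/Q). \tag{B.2}$$

Given the forest, $M=\sum_{v\text{ root}}z_vs_v$. Conditioning on three spins fixes at most three root votes. By convexity of the norm, we may also fix the votes of the roots with $z_v>B$. Since $3B^2=o(n)$, the remaining roots have $\sum z_v^2\in[Q/2,Q]$.

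The resulting law $p$ satisfies $|\hat p(x)|=\prod|\cos(z_vx/2)|$, with the product over the remaining roots. For $|x|\le\pi/B$ this is at most $e^{-Qx^2/16}$. For $\pi/B\le|x|\le\pi$, the roots at depth $0$ make it $e^{-\Omega(\ell^4)}$. Hence

$$\|\Delta^2p\|_\infty\le\int_{-\pi}^\pi x^2|\hat p(x)|\,dx=O(Q^{-3/2}).$$

By Hoeffding's inequality, $p$ has mass at most $2e^{-2\ell^2}$ farther than $\ell\sqrt Q$ from its mean. Summing over $y$ proves (B.2). Since $Q\ge\epsilon n$, the first part of Lemma 5 follows.

### B.3 Graphs where heavy sites carry little variance

Write $V=V_T$ and $V'=\sum_{v\text{ heavy}}c_v^2$, and assume $V'\le V/\ell^8$. By (B.2), it remains to prove that $Q=\Omega(V/\ell)$ w.o.p. Block the heavy sites, and put $\tilde c_v=\mathbb E\tilde z_v$.

*The blocked counts are small.* Let $\lambda=1/(e(R+1)H)$ and $\psi_v=\mathbb Ee^{\lambda\tilde z_v}-1$. For a heavy site, $\psi_v=0$. For any other site of positive depth, (B.1) gives

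$$1+\psi_v=\mathbb E\prod_u\big(1+W_{uv}(e^{\lambda\tilde z_u}-1)\big)\le\exp\Big(\sum_uW_{uv}\psi_u\Big).$$

At depth $0$, $\psi_v=e^\lambda-1$. Using $e^x-1\le x(1+x)$ on $[0,1]$, induction shows that every non-heavy site of depth $r\le R$ has

$$\psi_v\le\Big(1+\frac1{R+1}\Big)^{r+1}\lambda c_v\le\frac1{R+1}.$$

Since $\lambda B=\Omega(\ell^2)$, Markov's inequality shows that w.o.p. $\tilde z_v\le B$ for all sites of depth at most $R$.

*One depth carries enough variance.* By (2.1), some depth $r\le\min\{T,R\}$ has $\sum c_v^2\ge V/(2R+2)$. From now on, sums over $v$ are over this depth.

The sum $\sum(c_v-\tilde c_v)$ is at most the expected number of depth-$0$ sites with a heavy ancestor, hence at most $V'/H$. Non-heavy sites satisfy $c_v^2-\tilde c_v^2\le2H(c_v-\tilde c_v)$, and heavy sites contribute at most $V'$ to $\sum c_v^2$. So

$$\sum\tilde c_v^2\ge\sum c_v^2-3V'=\Omega(V/\ell).$$

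*Concentration.* Put $X_v=\mathbf 1\{v\text{ is a root}\}\min\{\tilde z_v,B\}^2$. The root indicators are independent of each other and of the counts at this depth, and each has mean at least $2\epsilon$. The two preceding steps give $\mathbb E\sum X_v=\Omega(V/\ell)$.

By (B.1), $\mathbb Ee^{-x\sum X_v}\le\prod\mathbb Ee^{-xX_v}$ for $x\ge0$. The usual Chernoff bound therefore applies. The sum falls below half its mean with probability at most

$$\exp\Big(-\frac{\mathbb E\sum X_v}{8B^2}\Big)=e^{-\Omega(\ell^3)} .$$

Finally, $z_v\neq\tilde z_v$ only if $v$ has a heavy descendant. There are at most $V'/H^2$ heavy sites, and each has at most one ancestor of depth $r$. Hence w.o.p.

$$Q\ge\sum X_v-\frac{B^2V'}{H^2}\ge\Omega(V/\ell)-V/\ell^2=\Omega(V/\ell).$$

This completes the proof of Lemma 5. ∎
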